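\documentclass[a4paper, 9pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfTh}{\mathbf{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}

\makeatletter
\renewcommand\theequation{\thesection.\arabic{equation}}
\@addtoreset{equation}{section}
\makeatother
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Riemannian Stochastic Contraction: Counterexamples\\
and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

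\begin{document}

\maketitle

\begin{abstract}
  A theorem of Pham and Slotine bounds the mean square distance between
  two independently perturbed trajectories of a system that contracts in
  a state-dependent metric. We show that this theorem is false as stated,
  in discrete and in continuous time, and that larger constants do not
  repair it. We then give a short direct proof of a corrected theorem.
  Let an It\^o system have contraction rate $\lambda$ and noise intensity
  at most $C$ in a smooth, uniformly positive definite metric. If the
  sectional curvatures are at least $-\kappa^2$ and the It\^o correction
  associated with the metric has norm at most $H$, then the claimed root
  mean square bound holds after adding $(2H+\kappa C)/\lambda$. It holds
  unchanged if the curvature is nonnegative and contraction is assumed of
  the It\^o-corrected drift. A discrete analogue holds under the same
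  curvature bound and moment conditions on the noise in normal
  coordinates.
\end{abstract}

\section{Introduction}

A system is contracting when its flow shortens all infinitesimal
displacements at a uniform exponential rate $\lambda$ in some
metric~\cite{LS98}. If two of its trajectories are perturbed by
independent white noises of intensity at most $C$, and if the metric does
not depend on the state, then their mean square distance is at most
$C/\lambda$ up to an exponential transient~\cite{PTS09}.

For \emph{state-dependent} metrics, estimates with less favorable
constants are given in~\cite{DCH15} and~\cite{TCS21}, under assumptions
on the derivatives of the metric. Pham and Slotine~\cite{PS13} assert
that no such assumption is needed and that the state-independent bounds
carry over unchanged, both in discrete time (their Theorem~1) and in
continuous time (their Theorem~2).

Our aim was to simplify the proof of this assertion. \emph{It cannot be
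proved at full strength, because both theorems are false.} The bounds on
the Riemannian distance already fail for a planar linear system with
additive noise. The weaker bounds on the Euclidean distance fail by an
arbitrarily large factor in dimension one. We know of no earlier
counterexample.

Two effects are missing from~\cite{PS13}. Negative curvature lets
transverse noise push trajectories apart, and a noise that is centered in
the given coordinates need not be centered in normal coordinates.
Assuming a bound on each effect, we prove the root mean square estimates
of~\cite{PS13} with one additive correction, which vanishes for
state-independent metrics. The continuous-time proof consists of one
geometric inequality and It\^o's formula. It uses neither the discrete
theorem nor a discretization scheme.

The tools are classical. We keep from~\cite{PS13} the idea of deforming a
minimizing geodesic. The resulting inequality is an integrated form of
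Hessian comparison, proved with upper barriers in the manner of
Calabi~\cite{Cal58}; Zhang and Sra~\cite{ZS16} derive a sharper one from
Toponogov's theorem and apply it to stochastic optimization. The
corrected drift is the usual one of stochastic differential
geometry~\cite{Eme89}. It\^o formulas for the distance across the cut
locus are found in~\cite{Ken87,KP11}, but a standard mollification is
enough here. Among recent works, the closest is that of Wu~\cite{Wu26},
where curvature and the same corrected drift enter a criterion for
Wasserstein contraction. That paper, like~\cite{KLS26}, concerns coupled
or common noises, whereas ours are independent.

Section~\ref{sec:discrete} proves the geometric inequality and treats
difference equations. Section~\ref{sec:continuous} treats It\^o
equations. Each recalls the claim of~\cite{PS13}, refutes it, and proves
a replacement. Section~\ref{sec:conclusion} sums up.

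\section{Discrete stochastic contraction}
\label{sec:discrete}

Throughout, metrics $\bfM=\bfTh^\top\bfTh$ on $\R^n$ are smooth and
satisfy $\bfM\geq\beta\bfI$ for a fixed $\beta>0$. They are therefore
complete: the exponential map is defined everywhere, and any two points
are joined by a minimizing geodesic. We write $d_\bfM$ for the distance,
$\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm
of $\bfM$ at the relevant point, and $\|\cdot\|$ for the Euclidean norm.
In curvature bounds $\kappa\geq0$, and one may take $\kappa=0$ when
$n=1$.

We begin with the inequality behind both corrected theorems.

\begin{prop}
  \label{prop:geom}
  Suppose that the sectional curvatures of $\bfM$ are at least
  $-\kappa^2$. Let $\bfa,\bfb\in\R^n$ and $d=d_\bfM(\bfa,\bfb)$. There is
  a vector $\bfp$ at $\bfa$, with $|\bfp|=d$, such that for all vectors
  $\bfv$ at $\bfa$,
  \begin{equation}
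    \label{eq:geom}
    \begin{split}
      d^2_\bfM(\exp_\bfa\bfv,\bfb)\leq{}& d^2+2\langle\bfp,\bfv\rangle\\
      &+(1+\kappa d)|\bfv|^2+\tfrac{\kappa}{3}|\bfv|^3 .
    \end{split}
  \end{equation}
\end{prop}

\paragraph*{Proof} Let $c:[0,1]\to\R^n$ be a minimizing geodesic from
$\bfb$ to $\bfa$, let $\bfp=c'(1)$, and let $P$ be the parallel field
along $c$ with $P(1)=\bfv$. Set $\alpha=\kappa d$ and
$\psi(u)=\sinh(\alpha u)/\sinh\alpha$, with $\psi(u)=u$ if $\alpha=0$.
The curve
\[
c_s(u)=\exp_{c(u)}\big(s\psi(u)P(u)\big)
\]
joins $\bfb$ to $\exp_\bfa(s\bfv)$. Its energy
$E(s)=\int_0^1|c_s'|^2du$ is thus at least
$d^2_\bfM(\exp_\bfa(s\bfv),\bfb)$, with equality at $s=0$. The first and
second variation formulas~\cite[Ch.~9]{dC92} give
$E'(0)=2\langle\bfp,\bfv\rangle$ and, with $K$ the sectional curvature,
\begin{align*}
  \tfrac12E''(0)&=\int_0^1\big(\psi'^2|P|^2
    -\psi^2K(P,c')\,|P\wedge c'|^2\big)du\\
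  &\leq|\bfv|^2\int_0^1(\psi'^2+\alpha^2\psi^2)\,du\\
  &=|\bfv|^2\alpha\coth\alpha\leq(1+\kappa d)|\bfv|^2 .
\end{align*}
No boundary term appears, since the curves $s\mapsto c_s(u)$ are
geodesics.

The same construction applies at each point $\exp_\bfa(s_0\bfv)$, whose
distance to $\bfb$ is at most $d+|s_0||\bfv|$. Hence the continuous
function
\[
G(s)=d^2_\bfM(\exp_\bfa(s\bfv),\bfb)-(1+\kappa d)|s\bfv|^2
-\tfrac{\kappa}{3}|s\bfv|^3
\]
is touched from above at each $s_0\in\R$ by a $C^2$ function whose second
derivative at $s_0$ is nonpositive. It follows that $G$ is concave.
Otherwise, for some $\epsilon>0$ and some affine $\ell$, the function
$G(s)-\epsilon s^2-\ell(s)$ would have a local minimum, where the
touching function would have second derivative at least $2\epsilon$. The
touching function at $0$ has slope $2\langle\bfp,\bfv\rangle$, so
concavity gives $G(1)\leq G(0)+2\langle\bfp,\bfv\rangle$. $\Box$

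\medskip

Now let $(\bfa_k)$ and $(\bfb_k)$ be two trajectories of
\begin{equation}
  \label{eq:disc}
  \bfa_{k+1}=\bff(\bfa_k,k)+\sigma(\bfa_k,k)w_{k+1},
\end{equation}
where the $w_k$ are independent standard Gaussian vectors. As in the
proofs of~\cite{PS13}, the two noise sequences and the pair of initial
conditions $(\xi,\xi')$ are mutually independent. The hypotheses
of~\cite{PS13} are that, for all $\bfa$ and $k$:

\begin{description}
\item[\textbf{(Hd1)}] $\bfF^\top\bfF\leq\mu\bfI$, where $0<\mu<1$ and
  \[
  \bfF=\bfTh_{k+1}(\bff(\bfa,k))\,\frac{\partial\bff}{\partial\bfa}\,
  \bfTh_k(\bfa)^{-1};
  \]
\item[\textbf{(Hd2)}]
  $\tr\big(\sigma(\bfa,k)^\top\bfM_k(\bfa)\sigma(\bfa,k)\big)\leq D$.
\end{description}

With $[\cdot]^+=\max(0,\cdot)$, set
\[
U_k=\frac{2D}{1-\mu}
+\mu^k\,\E\Big[d^2_{\bfM_0}(\xi,\xi')-\frac{2D}{1-\mu}\Big]^+ .
\]
Theorem~1 of~\cite{PS13} claims that
\begin{align}
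  \E\,d^2_{\bfM_k}(\bfa_k,\bfb_k)&\leq U_k, \label{eq:dclaim}\\
  \E\|\bfa_k-\bfb_k\|^2&\leq\frac{2D}{\beta(1-\mu)}
  +\frac{\mu^k}{\beta}\E\,d^2_{\bfM_0}(\xi,\xi'). \label{eq:dclaim2}
\end{align}

Our counterexamples use two metrics, both with $\beta=1$. The first is
\begin{equation}
  \label{eq:plane}
  \bfM(x,y)=\diag(1,\,1+x^2)\quad\textrm{on }\R^2 .
\end{equation}
For $\bfa=(x,y)$ and $\bfb=(x',y')$, it satisfies
\begin{equation}
  \label{eq:strict}
  d_\bfM(\bfa,\bfb)>\|\bfa-\bfb\|\quad\textrm{if }x\neq0,\ y\neq y'.
\end{equation}
Indeed, since $\bfM\geq\bfI$, equality would force a minimizing geodesic
to be the straight segment, with $x\,dy=0$ all along it.

The second is the metric $\theta_m^2$ on $\R$, where, for $R>0$ and an
integer $m\geq1$,
\begin{equation}
  \label{eq:line}
  \theta_m(x)=1+(x/R)^{2m},\qquad \phi_m(x)=\int_0^x\theta_m .
\end{equation}
Its distance is $|\phi_m(x)-\phi_m(x')|$.

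\begin{prop}
  \label{prop:dcounter}
  Among smooth time-independent systems and metrics satisfying
  \textbf{(Hd1)} and \textbf{(Hd2)} with $\mu=1/4$ and $D=\beta=1$, there
  are:

  (i) a linear system with constant $\sigma$ which, for suitable initial
  points, violates~(\ref{eq:dclaim}) at every $k\geq1$;

  (ii) for each $R>0$, a scalar system which, started at $\xi=\xi'=0$,
  has $\E(a_k-b_k)^2\geq R^2$ for some $k$, although the right side
  of~(\ref{eq:dclaim2}) is $8/3$.
\end{prop}

\paragraph*{Proof} (i) Take the metric~(\ref{eq:plane}),
$\bff(\bfa)=\bfa/2$ and $\sigma=(1,0)^\top$. Then
$\sigma^\top\bfM\sigma=1$ everywhere, and
\[
\bfF^\top\bfF=\frac14\,\diag\Big(1,\,\frac{1+x^2/4}{1+x^2}\Big)
\leq\frac14\bfI .
\]
Start from $(0,0)$ and $(0,\sqrt{8/3})$. Their squared distance is $8/3$
in both $\bfM$ and $\bfI$, so $U_k=8/3$ for all $k$. The sequence
$u_k=\E\|\bfa_k-\bfb_k\|^2$ obeys $u_{k+1}=u_k/4+2$, so $u_k=8/3$ as
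well. For $k\geq1$, (\ref{eq:strict}) applies almost surely and gives
$\E\,d^2_\bfM(\bfa_k,\bfb_k)>u_k=U_k$.

(ii) Take the metric~(\ref{eq:line}), $f_m=\phi_m^{-1}(\phi_m/2)$ and
$\sigma_m=1/\theta_m$. Both hypotheses hold with equality. As
$m\to\infty$, one has $\phi_m(x)\to x$ for $|x|<R$, and
$\phi_m(y)/\phi_m(x)\to0$ for $R<y<x$. Therefore
\[
(f_m(x),\sigma_m(x))\to
\begin{cases}
  (x/2,\,1)&\textrm{if }|x|<R,\\
  (x,\,0)&\textrm{if }|x|>R.
\end{cases}
\]
By monotonicity on each half-line, the convergence is locally uniform
away from $\pm R$.

Let $z_k$ be the chain with the limiting coefficients, started at $0$ and
driven by the same noise as $a_k$. Almost surely it never equals $\pm R$,
so by induction $a_k\to z_k$ almost surely for each $k$. At each step
inside $(-R,R)$ it leaves with probability at least
$\mathbb{P}(|w_1|>2R)$, and once outside it stays put. We can thus fix
$k$ with $\mathbb{P}(|z_k|>R)>1/2$. By Fatou's lemma,
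$\E\,a_k^2\geq R^2/2$ for large $m$. Since $a_k$ and $b_k$ are
independent with the same symmetric law, $\E(a_k-b_k)^2\geq R^2$. $\Box$

\medskip

A valid theorem is obtained by measuring the noise in normal coordinates
and bounding the curvature from below.

\begin{theorem}
  \label{theo:discrete}
  Assume \textbf{(Hd1)} and the following.
  \begin{description}
  \item[\textbf{(Hd2$'$)}] For each $\bfa$ and $k$, one can write
    \[
    \bff(\bfa,k)+\sigma(\bfa,k)w_{k+1}=\exp_{\bff(\bfa,k)}\bfv
    \]
    with a random vector $\bfv$ such that
    \[
    |\E\,\bfv|\leq H,\qquad
    \E\big[|\bfv|^2+\tfrac{\kappa}{3}|\bfv|^3\big]\leq D .
    \]
    The exponential and the norm are those of $\bfM_{k+1}$ at
    $\bff(\bfa,k)$.
  \item[\textbf{(Hd3)}] The sectional curvatures of every $\bfM_k$ are at
    least $-\kappa^2$.
  \end{description}
  Then, for every $k\geq0$,
  \begin{equation}
    \label{eq:dtrue}
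    \sqrt{\E\,d^2_{\bfM_k}(\bfa_k,\bfb_k)}\leq
    \sqrt{U_k}+\frac{2H+\kappa D}{1-\sqrt\mu}.
  \end{equation}
  If $H=\kappa=0$, then (\ref{eq:dclaim}) and (\ref{eq:dclaim2}) hold.
\end{theorem}

\paragraph*{Proof} We may assume $U_0<\infty$. Put $B=2H+\kappa D$. For
$\bfv$ as in \textbf{(Hd2$'$)}, the right side of~(\ref{eq:geom}) has
expectation at most
\[
d^2+Bd+D\leq(d+B/2)^2+D .
\]
Suppose that the root mean square distance between the two points is at
most $\sqrt{x}+y$, with $x,y\geq0$. By conditioning and Minkowski's
inequality, adding the noise of one trajectory leaves it at most
\[
\sqrt{(\sqrt x+y+B/2)^2+D}\leq\sqrt{x+D}+y+B/2 .
\]
By \textbf{(Hd1)}, $\bff$ multiplies lengths of curves, and hence
distances, by at most $\sqrt\mu$. One step of~(\ref{eq:disc}) applies
$\bff$ and then the two independent noises in turn, so it replaces
$(x,y)$ by $(\mu x+2D,\sqrt\mu\,y+B)$. Since $U_{k+1}=\mu U_k+2D$ and
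$U_0\geq\E\,d^2_{\bfM_0}(\xi,\xi')$, induction gives~(\ref{eq:dtrue}).
For the last assertion, use
$\beta\|\bfa-\bfb\|^2\leq d^2_{\bfM_k}(\bfa,\bfb)$. $\Box$

\paragraph*{Remark 2.1 [The faulty step]} Proposition~2 of~\cite{PS13}
asserts that independent Gaussian perturbations of two points increase
their expected squared distance by at most $2D$. Its proof deforms the
geodesic and then treats $\bfM$ as unchanged. But the energy of the
deformed curve involves $\bfM$ along that curve, which depends on the
noise. By~(\ref{eq:strict}), the proposition fails for the
metric~(\ref{eq:plane}), $\sigma=(1,0)^\top$ and the points $(0,0)$,
$(0,1)$. Both theorems of~\cite{PS13} rest on it.

\section{Continuous stochastic contraction}
\label{sec:continuous}

Let $\bfa(t)$ and $\bfb(t)$ be two solutions of the It\^o equation
\begin{equation}
  \label{eq:sde}
  d\bfa=\bff(\bfa,t)\,dt+\sigma(\bfa,t)\,dW .
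\end{equation}
Again as in~\cite{PS13}, their Wiener processes and the pair of initial
conditions $(\xi,\xi')$ are mutually independent. The coefficients are
continuous and, uniformly in $t$, globally Lipschitz and of linear growth
in $\bfa$. The metric $\bfM(\bfa,t)\geq\beta\bfI$ is smooth in
$(\bfa,t)$. The hypotheses of~\cite{PS13} are that, for some
$\lambda,C>0$ and all $\bfa$ and $t$:

\begin{description}
\item[\textbf{(Hc1)}] $\bff$ has a continuous Jacobian and
  $\frac12(\bfF+\bfF^\top)\leq-\lambda\bfI$, where
  \[
  \bfF=\Big(\dot\bfTh+\bfTh\frac{\partial\bff}{\partial\bfa}\Big)
  \bfTh^{-1};
  \]
\item[\textbf{(Hc2)}] $\tr(\sigma^\top\bfM\sigma)\leq C$.
\end{description}

Here $\dot\bfTh=\partial_t\bfTh+(\bff\cdot\nabla)\bfTh$, as
in~\cite{LS98}. Thus \textbf{(Hc1)} says that
$\frac{d}{dt}|\delta\bfa|^2\leq-2\lambda|\delta\bfa|^2$ for tangent
vectors $\delta\bfa$ carried by the flow of $\bff$. Set
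\[
U(t)=\frac{C}{\lambda}+e^{-2\lambda t}\,
\E\Big[d^2_{\bfM(0)}(\xi,\xi')-\frac{C}{\lambda}\Big]^+ .
\]
Theorem~2 of~\cite{PS13} claims that
\begin{gather}
  \E\,d^2_{\bfM(T)}(\bfa(T),\bfb(T))\leq U(T), \label{eq:cclaim}\\
  \E\|\bfa(T)-\bfb(T)\|^2\leq\frac{C}{\beta\lambda}
  +\frac{e^{-2\lambda T}}{\beta}\E\,d^2_{\bfM(0)}(\xi,\xi').
  \label{eq:cclaim2}
\end{gather}

\begin{prop}
  \label{prop:ccounter}
  Among smooth, globally Lipschitz, time-independent systems satisfying
  \textbf{(Hc1)} and \textbf{(Hc2)} in a time-independent metric with
  $\lambda=C=\beta=1$, there are:

  (i) a linear system with constant $\sigma$ which, for suitable initial
  points, violates~(\ref{eq:cclaim}) at every $T>0$;

  (ii) for each $R>0$, a scalar system and an initial law with
  $\E(a(T)-b(T))^2\geq R^2$ for all $T$, although the right side
  of~(\ref{eq:cclaim2}) tends to $1$ as $T\to\infty$.
\end{prop}

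\paragraph*{Proof} (i) Take the metric~(\ref{eq:plane}),
$\bff(\bfa)=-\bfa$ and $\sigma=(1,0)^\top$. Then
$\sigma^\top\bfM\sigma=1$ and, with $\bfTh=\bfM^{1/2}$,
\[
\bfF=\diag\Big(-1,\,-1-\frac{x^2}{1+x^2}\Big)\leq-\bfI .
\]
(If $\dot\bfTh$ were read as $\partial_t\bfTh$, one would get
$\bfF=-\bfI$, so the example covers that reading too.) Start from $(0,0)$
and $(0,1)$, so that $U\equiv1$. The first coordinates are independent
centered Gaussians of variance $(1-e^{-2T})/2$, and the second
coordinates differ by $e^{-T}$. By~(\ref{eq:strict}), for $T>0$,
\[
\E\,d^2_\bfM(\bfa(T),\bfb(T))>\E\|\bfa(T)-\bfb(T)\|^2=1=U(T).
\]

(ii) Take the metric~(\ref{eq:line}), $f=-\phi_m/\theta_m$ and
$\sigma=1/\theta_m$. These are rational functions without real poles and
of at most linear growth, hence globally Lipschitz. One has
$\bfF=(\theta_mf)'/\theta_m=-1$ and $\sigma^2\theta_m^2=1$.

We use a standard fact on scalar diffusions with
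$\sigma>0$~\cite[Ch.~23]{Kal02}. If the scale density
$S(x)=\exp(-\int_0^x2f/\sigma^2)$ is integrable at neither end of $\R$,
and the speed density $1/(\sigma^2S)$ is integrable, then the latter,
normalized, is an invariant density. Here $S=e^{\phi_m^2}$, so an
invariant density is
\[
\pi_m=Z_m^{-1}\,\theta_m^2\,e^{-\phi_m^2}.
\]
It gives $[-R,R]$ mass at most $8R/Z_m$, since $\theta_m\leq2$ there. Let
$x_m=\phi_m^{-1}(2R)$. As $\phi_m(R)\leq4R/3$, one has $x_m>R$, and
$x_m\to R$ when $m\to\infty$. By the Cauchy--Schwarz inequality,
\[
Z_m\geq e^{-4R^2}\int_R^{x_m}\theta_m^2\geq
e^{-4R^2}\frac{(2R/3)^2}{x_m-R}\longrightarrow\infty .
\]
For large $m$, the even density $\pi_m$ thus has variance at least
$R^2/2$. Draw $\xi$ and $\xi'$ independently from it. Then
$\E(a(T)-b(T))^2\geq R^2$ for all $T$, while
$\E\,d^2_\bfM(\xi,\xi')=2\int\phi_m^2\pi_m$ is finite. $\Box$

\medskip

By (ii), no finite function of $\lambda$, $C$ and $\beta$ can replace
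$C/(\beta\lambda)$ in~(\ref{eq:cclaim2}), so further information on the
system is needed. Let $\Gamma^i_{jl}$ be the Christoffel symbols of
$\bfM(\cdot,t)$ and write
$\Gamma(\bfv,\bfv)^i=\sum_{j,l}\Gamma^i_{jl}v^jv^l$. With $\sigma_j$ the
columns of $\sigma$, define the \emph{It\^o correction}
\[
\bfh=\tfrac12\sum_j\Gamma(\sigma_j,\sigma_j).
\]

\begin{theorem}
  \label{theo:continuous}
  Assume \textbf{(Hc1)}, \textbf{(Hc2)} and the following.
  \begin{description}
  \item[\textbf{(Hc3)}] The sectional curvatures of every $\bfM(\cdot,t)$
    are at least $-\kappa^2$.
  \item[\textbf{(Hc4)}] $|\bfh|\leq H$ everywhere.
  \end{description}
  Then, for every $T\geq0$,
  \begin{equation}
    \label{eq:ctrue}
    \sqrt{\E\,d^2_{\bfM(T)}(\bfa(T),\bfb(T))}\leq
    \sqrt{U(T)}+\frac{2H+\kappa C}{\lambda}.
  \end{equation}
  If \textbf{(Hc1)} is assumed of $\bff+\bfh$ in place of $\bff$, then
  \textbf{(Hc4)} can be dropped and (\ref{eq:ctrue}) holds with $H=0$. In
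  either case, if $H=\kappa=0$, then (\ref{eq:cclaim}) and
  (\ref{eq:cclaim2}) hold.
\end{theorem}

\paragraph*{Proof} Let $\bfg$ be the contracting field, $\bff$ or
$\bff+\bfh$, so that $|\bff+\bfh-\bfg|\leq H$ in both cases. We may
assume $U(0)<\infty$. Put
\[
B=2H+\kappa C,\qquad V(\bfa,\bfb,t)=d^2_{\bfM(t)}(\bfa,\bfb).
\]
For a vector field $X$, write
\[
D_X=\partial_t+X(\bfa,t)\cdot\nabla_\bfa+X(\bfb,t)\cdot\nabla_\bfb .
\]
Since the noises are independent, the generator of $(\bfa,\bfb,t)$ has no
mixed derivatives:
\[
\calL=D_\bff+\tfrac12\tr\big(\sigma\sigma^\top(\bfa,t)\nabla^2_\bfa\big)
+\tfrac12\tr\big(\sigma\sigma^\top(\bfb,t)\nabla^2_\bfb\big).
\]
When $(\bfa,\bfb,t)$ ranges over a bounded set, minimizing geodesics stay
in a compact set, because $\bfM\geq\beta\bfI$. On that set $\bfM$ and
$\partial_t\bfM$ are bounded. Hence $V$ is locally Lipschitz, and so
differentiable almost everywhere.

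\emph{Step 1: two pointwise inequalities.} Consider a point where $V$ is
differentiable. By the geodesic equation, for small $\bfv$,
\[
\bfa+\bfv=\exp_\bfa\big(\bfv+\tfrac12\Gamma(\bfv,\bfv)
+O(\|\bfv\|^3)\big),
\]
locally uniformly in $(\bfa,t)$. Insert this in~(\ref{eq:geom}). The
first-order terms force $\nabla_\bfa V\cdot\bfv=2\langle\bfp,\bfv\rangle$,
and we obtain
\begin{equation}
  \label{eq:second}
  \begin{split}
    V(\bfa+\bfv,\bfb,t)\leq{}&V+\nabla_\bfa V\cdot
    \big(\bfv+\tfrac12\Gamma(\bfv,\bfv)\big)\\
    &+(1+\kappa\sqrt V)|\bfv|^2+O(\|\bfv\|^3),
  \end{split}
\end{equation}
with a locally uniform remainder. We also obtain
$\nabla_\bfa V\cdot\bfv\leq2\sqrt V|\bfv|$. Both facts hold for $\bfb$ as
well.

Next, carry a minimizing geodesic by the flow of $\bfg$ for a short time
$s$. By \textbf{(Hc1)}, its energy becomes at most $e^{-2\lambda s}V$,
and this energy bounds the squared distance between its endpoints. So
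$D_\bfg V\leq-2\lambda V$, and by the gradient bound,
\begin{equation}
  \label{eq:first}
  D_{\bff+\bfh}V\leq-2\lambda V+4H\sqrt V .
\end{equation}

\emph{Step 2: smoothing.} Let $V_\epsilon$ be the convolution of $V$ with
a smooth probability density on the $\epsilon$-ball in $(\bfa,\bfb,t)$,
chosen to average over later times only. Below, $o(1)$ tends to $0$
locally uniformly as $\epsilon\to0$. The first derivatives of $V$ are
locally bounded, so a continuous coefficient multiplying one of them can
be taken out of the convolution at a cost $o(1)$.

Convolve~(\ref{eq:second}) with $\bfv$ held fixed, and compare the
second-order terms as $\bfv\to0$. This gives, for all $\bfv$,
\[
\begin{split}
  \tfrac12\bfv^\top\nabla_\bfa^2V_\epsilon\,\bfv\leq{}&
  \tfrac12\nabla_\bfa V_\epsilon\cdot\Gamma(\bfv,\bfv)\\
  &+(1+\kappa\sqrt V)|\bfv|^2+o(1)\|\bfv\|^2 .
\end{split}
\]
Sum over $\bfv=\sigma_j(\bfa,t)$, do the same for $\bfb$, and use
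\textbf{(Hc2)}. Together with the convolution of~(\ref{eq:first}), this
yields
\begin{align}
  \calL V_\epsilon&\leq D_{\bff+\bfh}V_\epsilon
  +2C(1+\kappa\sqrt V)+o(1)\nonumber\\
  &\leq-2\lambda V+2B\sqrt V+2C+o(1). \label{eq:gen}
\end{align}

\emph{Step 3: integration.} Let $r(t)=\sqrt{U(t)}+B/\lambda$. From
$U'=-2\lambda U+2C$ and $r\geq\sqrt U$,
\[
(r^2)'=-2\lambda r\sqrt U+\frac{2Cr}{\sqrt U}
\geq-2\lambda r^2+2Br+2C .
\]
Subtract this from~(\ref{eq:gen}) and use $2\sqrt V\leq V/r+r$:
\[
\calL(V_\epsilon-r^2)\leq-(2\lambda-B/r)(V-r^2)+o(1).
\]
With $\omega(t)=\exp\int_0^t(2\lambda-B/r)$, it follows that
$\calL[\omega(V_\epsilon-r^2)]\leq o(1)$.

Let $\tau_N$ be the first time at which $\|\bfa\|+\|\bfb\|\geq N$. Apply
It\^o's formula to the increment of $\omega(V_\epsilon-r^2)$ over
$[0,T\wedge\tau_N]$, take expectations, and let $\epsilon\to0$. Along the
trajectories,
\[
\E\big[\omega(V-r^2)\big]_{t=T\wedge\tau_N}\leq
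\E\,d^2_{\bfM(0)}(\xi,\xi')-r(0)^2\leq0 .
\]
The solutions do not explode, so $\tau_N\to\infty$, and $\omega(V-r^2)$
is bounded below on $[0,T]$. Fatou's lemma gives
$\E\,V(\bfa(T),\bfb(T),T)\leq r(T)^2$, which is~(\ref{eq:ctrue}). For the
last assertion, use $\beta\|\bfa-\bfb\|^2\leq V$. $\Box$

\paragraph*{Remark 3.1 [When the original bounds survive]} For a
state-independent metric, $\bfh=0$ and $\kappa=0$, and
(\ref{eq:ctrue}) is the bound of~\cite{PTS09}. More generally, under
\textbf{(Hc2)}, the bounds (\ref{eq:cclaim}) and (\ref{eq:cclaim2}) hold
whenever $\bff+\bfh$ satisfies \textbf{(Hc1)} in a metric of nonnegative
sectional curvature. The curvature condition is automatic for $n=1$, and
for metrics that become constant after a change of coordinates.

\paragraph*{Remark 3.2 [Small noise]} Assume
\textbf{(Hc1)}--\textbf{(Hc3)}, and suppose that
$|\Gamma(\bfv,\bfv)|\leq\gamma|\bfv|^2$ everywhere. Then \textbf{(Hc4)}
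holds with $H=\gamma C/2$, and the added term in~(\ref{eq:ctrue}) is
$(\gamma+\kappa)C/\lambda$. For fixed $\gamma$, $\kappa$ and $\lambda$,
it is negligible against $\sqrt{C/\lambda}$ as $C\to0$.

\paragraph*{Remark 3.3 [Neither correction can be omitted]} In
Proposition~\ref{prop:ccounter}(i) one has $\bfh=0$, and the failure is
due to the curvature $-(1+x^2)^{-2}$. In
Proposition~\ref{prop:ccounter}(ii) one has $\kappa=0$, and the failure
is due to $h=\theta_m'/(2\theta_m^3)$. If the drift $f$ of that system is
replaced by $f-h$, then $y=\phi_m(a)$ solves $dy=-y\,dt+dW$. For initial
points at distance at least $1$, (\ref{eq:cclaim}) then becomes an
equality, in a state-dependent metric.

\paragraph*{Example} The coefficient of $\kappa C/\lambda$ in
Theorem~\ref{theo:continuous} cannot be lowered in the case where
$\bff+\bfh$ is contracting. In polar coordinates $(\rho,\vartheta)$ on
$\R^2$, take the hyperbolic metric
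\[
\bfM=d\rho^2+\kappa^{-2}\sinh^2(\kappa\rho)\,d\vartheta^2\geq\bfI ,
\]
of curvature $-\kappa^2$. The field $-\bfa$ contracts at rate $1$,
because $\sinh(e^{-t}x)\leq e^{-t}\sinh x$ for $x,t\geq0$. Let $\rho_*>0$
solve $2\rho_*=\kappa\coth(\kappa\rho_*)$. Let $\sigma$ be a smooth,
compactly supported field with $|\sigma|\leq1$, equal to the unit angular
field near the circle $\rho=\rho_*$, and set $\bff=-\bfa-\bfh$.
Theorem~\ref{theo:continuous} applies with $\lambda=C=1$ and $H=0$, and
its bound tends to $1+\kappa$ as $T\to\infty$.

Near the circle, the generator of one trajectory is
\[
\Big(\frac\kappa2\coth(\kappa\rho)-\rho\Big)\partial_\rho
+\frac{\kappa^2}{2\sinh^2(\kappa\rho)}\,\partial_\vartheta^2 ,
\]
so the uniform law on the circle is invariant. Start the two trajectories
independently from this law. Their distance $d$ satisfies
\[
\sinh(\kappa d/2)=\sinh(\kappa\rho_*)\,
\big|\sin\big((\vartheta-\vartheta')/2\big)\big| .
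\]
As $\kappa\to\infty$, one has $\rho_*/\kappa\to1/2$, and hence
$d/\kappa\to1$ for any fixed distinct angles. By Fatou's lemma, the root
mean square distance, which is constant in time, is at least
$(1-o(1))\kappa$.

\section{Conclusion}
\label{sec:conclusion}

In a state-dependent metric, the contraction rate, the noise intensity
and the lower bound on the metric do not control the long-run mean square
distance between noisy trajectories. The two theorems of~\cite{PS13} are
therefore false as stated. With a lower curvature bound and control of
the noise in normal coordinates, their root mean square estimates hold up
to an explicit additive term. In continuous time the original constants
are recovered when the curvature is nonnegative and the It\^o-corrected
drift is contracting.

\end{document}
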